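# A Scalar Proof of the Covariance-Adaptive Regret Bounds for Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gaillard, Rahier, Zenati and Arbel introduced `OLS-UCBV`, a semi-bandit algorithm whose gap-dependent and distribution-free regret bounds are governed by the unknown covariance of the rewards. We give a short, self-contained proof of both bounds, with the algorithm and its tuning unchanged. Over $T$ rounds with $d$ items, the estimation error matters in at most $T^d$ directions, and the exploration bonus is large enough to pay for a union bound over all of them. One scalar martingale inequality therefore replaces the confidence ellipsoid and the peeling argument. The regret is then summed item by item. The bounds are explicit and hold for every $T\ge5$.

**Keywords.** Bandits; Stochastic Combinatorial Semi-Bandit; Covariance; Freedman's Inequality

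## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects a set of items and sees the reward of each selected item. How fast the value of a set can be learned depends on the correlations between its items. The algorithm `OLS-UCBV` of Zhou et al. (2024a) estimates these correlations while it plays, and their Theorem 3 bounds its regret in terms of the true covariance matrix. This note gives an elementary proof of that theorem.

**Problem formulation.** There are $d$ items and a set of actions $\mathcal A\subseteq\{0,1\}^d$, which we identify with subsets of $[d]$. In round $t\in[T]$, the player selects $A_t\in\mathcal A$ and a reward vector $Y_t\in\mathbb R^d$ with mean $\mu$ is drawn. The player earns $\langle A_t,Y_t\rangle$ and sees $(Y_{t,i})_{i\in A_t}$. With $a^*$ an optimal action, the gaps and the regret are
$$\Delta_a=\langle a^*-a,\mu\rangle,\qquad R_T=\sum_{t=1}^T\Delta_{A_t}.$$
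We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. If no gap is positive, there is nothing to prove.

**Assumptions.** These are the assumptions of Zhou et al. (2024a). Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The action $A_t$ is $\mathcal F_{t-1}$-measurable. The noise $\eta_t=Y_t-\mu$ is centered, independent of $\mathcal F_{t-1}$, and has covariance $\Sigma^*$. It satisfies $|\eta_{t,i}|\le B_i$ for a known $B\in\mathbb R_+^d$. As in their theorem, $T\ge5$ and the confidence parameter is $\delta=1/T^2$.

**Contributions.** We prove both regret bounds from first principles, with two simplifications.

- *No vector concentration.* The error on an action is a sum of noises weighted by inverse counts, and there are at most $T^d$ such weight vectors. A union bound over them puts a factor $d\log T$ in both terms of Bernstein's inequality. The squared exploration parameter already covers this factor in the variance term. The surplus in the covariance upper bounds covers the range term.
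- *No hierarchy of events.* We bound the exploration bonus using the counts of single items only. The regret then reduces to the sums $\sum 1/n$ and $\sum n^{-3/4}$.

## 2 OLS-UCBV

The estimators and the algorithm below are those of Zhou et al. (2024a), with $\delta=1/T^2$ substituted. Set
$$\ell=\log T,\qquad h=\log(5d^2T^4),\qquad f_t=6d\log\log(1+t)+3d\log(1+e)+2\ell .$$
Since $T\ge5$,
$$\ell\ge 3/2,\qquad h\ge\max\{8,4\ell\},\qquad f_t\ge3d+2\ell\quad\text{for }t\ge2. \tag{1}$$

### 2.1 Estimators for mean and covariance

**Mean estimation.** Let $n_{t,ij}=\sum_{s\le t}A_{s,i}A_{s,j}$ and $n_{t,i}=n_{t,ii}$. We drop the index $t$ from the counts when it is clear. Let $\hat\mu_{t,i}$ be the average of the rewards observed for item $i$ up to round $t$. Its error $\xi_{t,i}=\hat\mu_{t,i}-\mu_i$, set to $0$ before the first observation, satisfies $|\xi_{t,i}|\le B_i$.

**Covariance estimation.** Let $I_{s,ij}=A_{s,i}A_{s,j}\mathbb 1\{n_{s,ij}\ge2\}$, which is $\mathcal F_{s-1}$-measurable. When $n=n_{t,ij}\ge2$, the estimate of $\Sigma^*_{ij}$ and its upper confidence bound are
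$$\hat\chi_{t,ij}=\frac1n\sum_{s\le t}I_{s,ij}(Y_{s,i}-\hat\mu_{s-1,i})(Y_{s,j}-\hat\mu_{s-1,j}),\qquad
\hat\Sigma_{t,ij}=\hat\chi_{t,ij}+3B_iB_j\Big(\frac h{\sqrt n}+\frac{h^2\ell}n\Big).$$

### 2.2 Confidence bounds for covariance and mean

Our only probabilistic tool is a standard form of the inequality of Freedman (1975).

**Lemma 1.** *Let $(X_s)$ be martingale differences with $|X_s|\le b$. Put $M_t=\sum_{s\le t}X_s$ and $V_t=\sum_{s\le t}\mathbb E[X_s^2\mid\mathcal F_{s-1}]$. For $L\ge1$, with probability at least $1-2T^2e^{-L}$,*
$$|M_t|\le2\sqrt{LV_t}+bL\qquad\text{for all }t\le T. \tag{2}$$

*Proof.* Assume $b>0$. Since $e^u\le1+u+u^2$ on $[-1,1]$, the process $\exp(\theta M_t-\theta^2V_t)$ is a supermartingale when $|\theta|\le1/b$. Apply Markov's inequality for each $t\in[T]$ and each $\theta=\pm1/(kb)$ with $k\in[T]$. With the stated probability, $|M_t|\le V_t/(kb)+kbL$ for all $t,k\in[T]$. Take the least integer $k\ge1$ with $kb\ge\sqrt{V_t/L}$. It is at most $T$ because $V_t\le Tb^2$. ∎

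We apply the lemma to three families, indexed by $i,j\in[d]$ and by $x\in\mathcal X=\{0,1,\frac12,\dots,\frac1{T-1}\}^d$.

| | $X_s$ | $b$ | $V_t$ | $L$ |
|---|---|---|---|---|
| (a) | $A_{s,i}\eta_{s,i}$ | $B_i$ | $\le b^2n_{t,i}$ | $h$ |
| (b) | $I_{s,ij}(\eta_{s,i}\eta_{s,j}-\Sigma^*_{ij}-\xi_{s-1,i}\eta_{s,j}-\xi_{s-1,j}\eta_{s,i})$ | $4B_iB_j$ | $\le b^2n_{t,ij}$ | $h$ |
| (c) | $\sum_ix_iA_{s,i}\eta_{s,i}$ | $\langle x,B\rangle$ | $=\sum_{i,j}x_ix_jn_{t,ij}\Sigma^*_{ij}$ | $4d\ell$ |

Let $\mathcal E$ be the event that (2) holds for all these martingales. Then
$$\mathbb P(\mathcal E^c)\le2T^2\big(2d^2e^{-h}+T^d\,T^{-4d}\big)\le3/T. \tag{3}$$
On $\mathcal E$, the rest of the argument is deterministic.

**Covariance upper confidence bound.** The coefficients $\hat\Sigma_{t,ij}$ exceed the true ones by a definite margin.

**Proposition 2.** *On $\mathcal E$, whenever $n=n_{t,ij}\ge2$,*
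$$\tfrac12h^2B_iB_j\ \le\ n(\hat\Sigma_{t,ij}-\Sigma^*_{ij})\ \le\ 6B_iB_j(h\sqrt n+h^2\ell).$$

*Proof.* With $M_t$ the martingale (b), expanding the products in $\hat\chi$ gives
$$n(\hat\chi_{t,ij}-\Sigma^*_{ij})=M_t+\sum_{s\le t}I_{s,ij}\,\xi_{s-1,i}\,\xi_{s-1,j}-\Sigma^*_{ij}.$$
By (a), the error on item $i$ after $k\ge1$ observations is at most $B_i\min\{1,2\sqrt{h/k}+h/k\}\le3B_i\sqrt{h/k}$ in absolute value. Before the $k$-th round with $I_{s,ij}=1$, both items have been observed at least $k$ times. The middle sum is therefore at most $9hB_iB_j\sum_{k<n}1/k$ in absolute value. Using (2) for $M_t$, we get
$$n|\hat\chi_{t,ij}-\Sigma^*_{ij}|\le B_iB_j\big(8\sqrt{hn}+4h+9h(1+\ell)+1\big)\le B_iB_j(3h\sqrt n+4h^2).$$
The last step uses $8\le3\sqrt h$, $13h+1\le\frac74h^2$ and $9h\ell\le\frac94h^2$, which follow from (1). To conclude, add $n(\hat\Sigma_{t,ij}-\hat\chi_{t,ij})=B_iB_j(3h\sqrt n+3h^2\ell)$ and use $3\ell\ge9/2$. ∎

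**Mean upper confidence bound.** Call an action $a$ *ready* at time $t$ if $n_{t,ij}\ge2$ for all $i,j\in a$. Its width is $w_t(a)=\|\mathbf D_t^{-1}a\|_{\hat{\mathbf Z}_t}$ in the notation of Zhou et al. (2024a). In coordinates,
$$w_t(a)^2=\sum_{i,j\in a}\big(1+\mathbb 1\{i=j\}\big)\frac{n_{ij}\hat\Sigma_{t,ij}}{n_in_j}+d\sum_{i\in a}\frac{B_i^2}{n_i^2}. \tag{4}$$
The next proof shows that this expression is nonnegative on $\mathcal E$. Any convention may be used when it is negative.

**Proposition 3.** *On $\mathcal E$, if $a$ is ready at time $t<T$, then $|\langle a,\hat\mu_t-\mu\rangle|\le f_t\,w_t(a)$.*

*Proof.* We may assume that $a$ is nonempty, so that $t\ge2$. Let $x_i=1/n_i$ for $i\in a$, and $x_i=0$ otherwise. This vector is random, but it belongs to $\mathcal X$, and on $\mathcal E$ the bound (2) holds for every vector of $\mathcal X$. Let $M_t,V_t,b,L$ be the corresponding quantities in (c), so that $M_t=\langle a,\hat\mu_t-\mu\rangle$.

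The lower bound in Proposition 2 gives $\hat\Sigma_{t,ii}\ge0$ and
$$w_t(a)^2\ge\sum_{i,j\in a}x_ix_jn_{ij}\hat\Sigma_{t,ij}\ge V_t+\tfrac12h^2b^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$M_t^2\le\big(2\sqrt{LV_t}+bL\big)^2\le\big(4L+2L^2/h^2\big)\,w_t(a)^2 .$$
Finally, (1) gives $4L+2L^2/h^2\le16d\ell+2d^2\le(3d+2\ell)^2\le f_t^2$. ∎

### 2.3 Algorithm

> **Algorithm 1** `OLS-UCBV` (Zhou et al., 2024a)
>
> For $t=0,\dots,T-1$:
> - *Forced round.* If some action is not ready at time $t$, let $A_{t+1}$ be any such action.
> - *Optimistic round.* Otherwise, take $A_{t+1}\in\arg\max_{a\in\mathcal A}\{\langle a,\hat\mu_t\rangle+f_tw_t(a)\}$.
> - Play $A_{t+1}$ and update the estimators.

Each forced round increases one of the $d(d+1)/2$ counts $n_{ij}$, $i\le j$, that is still below $2$. So there are at most $d(d+1)$ forced rounds.

### 2.4 Regret upper bound

Let $\sigma^2_{a,i}=\sum_{j\in a}(\Sigma^*_{ij})_+$, where $(u)_+=\max\{u,0\}$. With empty maxima equal to $0$, define
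$$H=\sum_{i=1}^d\max_{a\ni i,\ \Delta_a>0}\frac{\sigma^2_{a,i}}{\Delta_a},\qquad Q=\sum_{i=1}^d\max_{a\ni i}\sigma^2_{a,i}.$$
The lower-order terms involve
$$\alpha=2f_T\sqrt{12h},\qquad\beta=2f_T\sqrt{12h^2\ell+d},\qquad C=(d^2+d+3)\Delta_{\max},$$
$$\rho(u)=\|B\|_1\big(4\alpha u^{1/4}+\beta\log u\big),\qquad N=1+\big(4(\alpha+\beta)\|B\|_1/\Delta_{\min}\big)^{4/3}.$$

**Theorem 4** (Theorem 3 of Zhou et al., 2024a, in explicit form). *For all $T\ge5$ and $B\in\mathbb R_+^d$, `OLS-UCBV` with $\delta=1/T^2$ satisfies*
$$\mathbb E[R_T]\le16f_T^2\,\ell\,H+2\rho(N)+C, \tag{5}$$
$$\mathbb E[R_T]\le f_T\sqrt{8\ell\,TQ}+\rho(T)+C. \tag{6}$$
*In particular, as $T\to\infty$,*
$$\mathbb E[R_T]\le\big(64H+o(1)\big)\log^3T,\qquad\mathbb E[R_T]\le\big(\sqrt{32Q}+o(1)\big)\sqrt{T\log^3T}.$$

These are the bounds $\tilde O(H)$ and $\tilde O(\sqrt{TQ})$. As in Zhou et al. (2024a, Table 1; 2024b), $\tilde O$ refers to $T\to\infty$ and hides logarithmic factors. No term of (6) involves an inverse gap.

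*Proof.* By (3), the forced rounds and the event $\mathcal E^c$ together contribute at most $C$ to $\mathbb E[R_T]$. It remains to sum the gaps of the optimistic rounds on $\mathcal E$.

*One round.* Let $a=A_{t+1}$ be played in such a round. Proposition 3, applied to $a^*$ and to $a$, gives
$$\langle a^*,\mu\rangle\le\langle a^*,\hat\mu_t\rangle+f_tw_t(a^*)\le\langle a,\hat\mu_t\rangle+f_tw_t(a)\le\langle a,\mu\rangle+2f_Tw_t(a).$$
Insert the upper bound of Proposition 2 into (4). Use $n_{ij}\le n_j$ in the terms containing $\Sigma^*$, and $n_{ij}\le\sqrt{n_in_j}$ in the others. The error terms then factor:
$$w_t(a)^2\le2\sum_{i\in a}\frac{\sigma^2_{a,i}}{n_i}+12h\Big(\sum_{i\in a}\frac{B_i}{n_i^{3/4}}\Big)^2+(12h^2\ell+d)\Big(\sum_{i\in a}\frac{B_i}{n_i}\Big)^2 .$$
Taking square roots yields
$$\Delta_a\le\sqrt{W_t}+\sum_{i\in a}B_i\,r(n_i),\qquad\text{where}\quad W_t=8f_T^2\sum_{i\in a}\frac{\sigma^2_{a,i}}{n_i},\quad r(n)=\frac\alpha{n^{3/4}}+\frac\beta n. \tag{7}$$
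Over the optimistic rounds in which item $i$ is played, $n_i$ takes distinct values in $\{2,\dots,T\}$. We can therefore sum item by item, using
$$\sum_{2\le n\le T}\frac1n\le\ell,\qquad\sum_{i=1}^dB_i\sum_{2\le n\le u}r(n)\le\rho(u)\quad(u\ge1). \tag{8}$$

*Distribution-free bound.* By Cauchy–Schwarz and (8), $\sum_t\sqrt{W_t}\le(T\sum_tW_t)^{1/2}\le f_T\sqrt{8\ell TQ}$. The other terms of (7) sum to at most $\rho(T)$. This proves (6).

*Gap-dependent bound.* Suppose $\Delta_a>0$. We have $\sqrt{W_t}\le\Delta_a/4+W_t/\Delta_a$. The terms $B_ir(n_i)$ with $n_i>N$ add up to at most $\|B\|_1(\alpha+\beta)N^{-3/4}\le\Delta_a/4$. Hence (7) implies
$$\frac{\Delta_a}2\le\sum_{i\in a}\Big(\frac{8f_T^2}{n_i}\cdot\frac{\sigma^2_{a,i}}{\Delta_a}+B_i\,r(n_i)\mathbb 1\{n_i\le N\}\Big).$$
Summing with (8) proves (5).

*Asymptotics.* As $T\to\infty$, we have $f_T\sim2\ell$, $\alpha=O(\ell^{3/2})$, $\beta=O(\ell^{5/2})$ and $N=O(\ell^{10/3})$. Thus $\rho(N)=O(\ell^{5/2}\log\ell)=o(\ell^3)$ and $\rho(T)=O(\ell^{3/2}T^{1/4})$. ∎

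## 3 Comparisons

**Earlier proofs.** Zhou et al. (2024a) state their theorem and the events on which it rests, and defer the proof. Their long paper (2024b) proves the same two bounds for `OLS-UCB-C`, a variant with a different covariance estimator and tuning. It is the closest proof we know, and Table 1 compares it with ours. For the algorithm `ESCB-C`, Perrault et al. (2020) use a covering argument. Confidence ellipsoids can also be obtained from self-normalized vector inequalities, such as those of Ziemann (2025) and Janz (2026). Proposition 3 makes all these tools unnecessary here.

| Step | Zhou et al. (2024b) | This note |
|---|---|---|
| Error on the means | Confidence ellipsoid, adapting Faury et al. (2020) | Scalar Lemma 1 |
| Randomness of the counts | Peeling, after Degenne and Perchet (2016) | Union bound over $\mathcal X$ |
| Error on the covariances | Separate concentration result | Lemma 1 again |
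| Sum over rounds | Family of events built from two auxiliary sequences | The two sums in (8) |

Table 1: Ingredients of the two analyses.

Several of our steps are borrowed. Combining Freedman's inequality with a union bound over variance levels is standard (see Bartlett et al., 2008). The bound of a covariance form by the row sums $\sigma^2_{a,i}$ is used by Perrault et al. (2020) and by Zhou et al. (2024b). Deriving both kinds of regret bound from a sum of squared widths is the usual route in linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Absorbing well-sampled items into a fraction of the gap is the reverse amortization of Wang and Chen (2017).

What we have not seen elsewhere is the use of the margin in Proposition 2 to pay for the union bound in Proposition 3. This step relies on the tuning of `OLS-UCBV`, and we make no claim about `OLS-UCB-C`.

**Logarithmic factors.** Let $m$ be the largest size of an action. The gap-dependent leading term of Zhou et al. (2024b) has order $H\log^2T\log^2m$, while that of (5) has order $H\log^3T$. Theorem 4 does not need this difference removed, but a finer summation replaces the extra $\log T$ by a single $\log m$. It uses a regret allocation in the style of Liu et al. (2022), after sorting the items by variance.

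**Proposition 5.** *With $\lambda=2+\log(4m^2)$, in the setting of Theorem 4,*
$$\mathbb E[R_T]\le32\lambda f_T^2H+4\rho(N)+C,\qquad\mathbb E[R_T]\le f_T\sqrt{128\lambda TQ}+4\rho(T)+C.$$

*Proof.* Number the items by nondecreasing variance. The contribution of $\Sigma^*$ to (4) is $2\sum_{i,j\in a,\,j\le i}n_{ij}\Sigma^*_{ij}/(n_in_j)$. So (7) also holds with
$$W_t=\sum_{i\in a}\frac{c_{a,i}}{n_i},\qquad c_{a,i}=8f_T^2\sum_{j\in a,\ j\le i}(\Sigma^*_{ij})_+\le8f_T^2\sigma^2_{a,i}.$$
Put $c_i=8f_T^2\Sigma^*_{ii}$. Since $|\Sigma^*_{ij}|\le\Sigma^*_{ii}$ for $j\le i$, we have $c_i\le c_{a,i}\le mc_i$ for $i\in a$.

Fix $\varepsilon>0$ and consider the optimistic rounds on $\mathcal E$ with $\Delta_a\ge\varepsilon$. Let $g_i=\max\{c_{a,i}/\Delta_a:a\ni i,\ \Delta_a\ge\varepsilon\}$. Items with $g_i=0$ do not contribute to $W_t$ and are omitted from it. For the others, set $K_i=g_i^2/(mc_i)$ and
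$$\phi_i(u)=\min\{(K_iu)^{-1/2},\,1/u\}\,\mathbb 1\{u\le4m^2K_i\}.$$
This function is nonincreasing, so $\sum_{n\ge1}\phi_i(n)\le\int_0^\infty\phi_i=\lambda$. With all sums restricted to $i\in a$,
$$\sqrt{W_t}\le\sum_{n_i\le K_i}\sqrt{\frac{mc_i}{n_i}}+\frac{\Delta_a}4+\sum_{n_i>K_i}\frac{c_{a,i}}{\Delta_an_i}\le\frac{\Delta_a}2+\sum_ig_i\phi_i(n_i).$$
The second inequality holds because $c_ic_{a,i}\le g_i^2\Delta_a^2$, so each term with $n_i>4m^2K_i$ is at most $\Delta_a/(4m)$.

Define $N_\varepsilon$ like $N$, with $\varepsilon$ in place of $\Delta_{\min}$. As before, the terms $B_ir(n_i)$ with $n_i>N_\varepsilon$ add up to at most $\Delta_a/4$. The rounds considered thus cost at most $4\lambda\sum_ig_i+4\rho(\min\{N_\varepsilon,T\})$, and $\sum_ig_i\le8f_T^2\min\{H,Q/\varepsilon\}$. For the first bound, take $\varepsilon=\Delta_{\min}$. For the second, add $T\varepsilon$ for the rounds with smaller gaps and optimize over $\varepsilon$. ∎

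**Additive terms.** The remainder $\rho(N)=O(\ell^{5/2}\log\ell)$, which the $\tilde O$ notation suppresses, is necessary for this algorithm up to the factor $\log\ell$. Take two singleton actions with deterministic rewards, gap $1$ and $B=(1,1)$, so that $H=Q=0$. An action played $n$ times has squared width $6hn^{-3/2}+(6h^2\ell+2)n^{-2}$. Either $R_T\ge T/2$, or the optimal action has bonus $o(1)$ at its last play. In the second case the other action has bonus at most $1+o(1)$ at that time, which requires $\Omega(\ell^{5/2})$ plays. In both cases $R_T=\Omega(\ell^{5/2})$.
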